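\documentclass[english]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{thmtools,thm-restate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\F}{\mathbb{F}}
\DeclareMathOperator{\Ex}{E}

\begin{document}
\title{Efficient Private Summaries for Submodular Maximization\\ Lose a Factor of Nearly $k$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Private streaming algorithms for submodular maximization consult the sensitive data throughout the stream, and they spend more privacy on every new stream. We ask whether the data can instead be privatized once. For decomposable objectives and a cardinality constraint $k$, an exponential-time curator can publish a private summary that supports a $(1/2-\theta)$-approximation on every future stream. A polynomial-time curator can trivially support the ratio $1/k$, by letting the solver pick the best single element. We show that this is essentially optimal. If one-way functions exist, then for every $\gamma>0$ no efficiently computable private summary, in any format, supports the ratio $k^{\gamma-1}$, for any polynomial number $m$ of agents. Assuming functional encryption, the same bound holds for algorithms that keep the raw data and serve about $m^2$ streams, so the square-root cost of composition is unavoidable. The proofs combine tracing arguments with a family of efficiently computable matroids whose rank can be made high or low, at will, on exponentially many sets.
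\end{abstract}

\section{Introduction}

Suppose that a provider holds the private preferences of a population and must repeatedly choose $k$ items for it. The items might be features for a model, sites for a service, or articles for a front page. The candidates are public and change from day to day, while the preferences stay the same. The provider would like to process the preferences once, publish a private summary, delete the raw data, and make all later choices from the summary. We study how good those choices can be when utilities have diminishing returns.

\begin{definition}[Submodular functions]
A function $f:2^V\to\mathbb{R}$ is submodular if $f(S)+f(S')\ge f(S\cup S')+f(S\cap S')$ for all $S,S'\subseteq V$. It is monotone if $f(S)\le f(S')$ whenever $S\subseteq S'$. A decomposable objective is a sum $\sum_{i=1}^m f_i$, where the utility $f_i:2^V\to[0,1]$ of agent $i$ is monotone and submodular and $f_i(\emptyset)=0$.
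\end{definition}

\begin{definition}[Differential privacy, \cite{DMNS06}]
Two data sets are neighbours if one is obtained from the other by replacing one record. An algorithm $\mathcal{M}$ is $(\varepsilon,\delta)$-differentially private (DP) if $\Pr[\mathcal{M}(A)\in O]\le e^{\varepsilon}\Pr[\mathcal{M}(A')\in O]+\delta$ for all neighbours $A,A'$ and all sets of outputs $O$.
\end{definition}

For a single stream of candidates, privacy costs little. Chaturvedi, Nguyen and Nguyen \cite{CNN22} achieve the ratio $1/2-\theta$ in one pass, as in the non-private setting \cite{BMKK14}, with additive error $\tilde O(k/\varepsilon)$ for constant $\theta$. Their algorithm retains few candidates, but it needs the raw data in order to evaluate each one. Running it on $T$ streams under advanced composition raises the error to $\tilde O(k\sqrt{T}/\varepsilon)$.

A private summary would remove both drawbacks. Summaries for arbitrary counting queries are known to be hard to compute \cite{DNRRV09,KMUW18}. Here much less is required: the functions are submodular, a multiplicative loss is allowed, and the solver only has to name a good set.

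\textbf{Problem statement:} The ground set $V$ of $n$ elements and the cardinality constraint $k$ are public. The data set $A$ has $m$ records. Record $i$ is a Boolean circuit of size at most $s$ that evaluates $f_i$, where $s\ge n\ge k$, and $f_A=\sum_i f_i$. A stream presents a set $W\subseteq V$, and $\OPT_A(W)$ is the largest value of $f_A$ on a subset of $W$ of size at most $k$. A method is \emph{$(c,E)$-accurate} if for all $A$ and $W$ it returns a set $S\subseteq W$ with $|S|\le k$ such that, with probability at least $2/3$,
\[
f_A(S)\ge c\cdot\OPT_A(W)-E .
\]
A \emph{summary scheme} consists of a DP curator, which maps $A$ to an arbitrary string, and a solver, which maps that string and $W$ to $S$. The scheme is \emph{efficient} if both run in time $\poly(m,s)$.

Standard tools give two baselines. In both, the additive error is far below $m/k$ once $m$ exceeds a fixed polynomial in $s/\varepsilon$.

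\begin{restatable}{theorem}{Baselines}\label{thm:base}
Let $0<\varepsilon\le 1$ and let $\theta>0$ be a constant.
\begin{enumerate}
\item There is an efficient $(\varepsilon,0)$-DP summary scheme that is $(1/k,\,O(n\log n/\varepsilon))$-accurate.
\item There is an $(\varepsilon,0)$-DP summary scheme, with an exponential-time curator and a one-pass polynomial-time solver, that is $\big(1/2-\theta,\,O((m^2sk\log^2 s/\varepsilon)^{1/3})\big)$-accurate.
\end{enumerate}
\end{restatable}

The first scheme returns a single element. Our main result says that efficient schemes can do almost nothing better.

\begin{restatable}{theorem}{Summary}\label{thm:summary}
Assume that one-way functions exist, and fix $\gamma\in(0,1)$. There are $n,s\le\poly(k)$ such that the following holds for every constant $\varepsilon$, every polynomially bounded $m=m(k)\ge k^2$, and every $c\in[k^{\gamma-1},1]$. No efficient $(\varepsilon,\frac1{4m})$-DP summary scheme is $(c,cm/6)$-accurate for large $k$. This holds even if every $f_i$ is a matroid rank function divided by $k$.

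If subexponentially secure one-way functions exist, then for some constant $C$ the same holds for every $c\in[(\log k)^C/k,\,1]$, with $n,s\le k^{O(\log k)}$ and $k^2\le m\le\poly(s)$.
\end{restatable}

The polynomial $m$ is chosen after $n$ and $s$. The theorem therefore applies to populations so large that the second baseline has ratio $1/2-\theta$ and error $o(m/k)$, and the gap between the two is due to running time alone. Without privacy there is no gap, since the data set is its own summary.

The theorem rules out private core-sets, sparsifiers and synthetic populations, since these are summaries in particular formats. It also covers pan-private algorithms \cite{DNPRY10} that read the agents and then the candidates, since their memory between the two phases is a summary. Corollary~\ref{cor:sketch} gives the same bound for sketches that estimate the values of $f_A$.

We next let the provider keep the raw data. A \emph{$T$-stream algorithm} receives $A$ and all of $W_1,\dots,W_T$ at once. It returns $S_1,\dots,S_T$, which must be DP as a tuple. Accuracy is required for each stream separately, and efficiency means time $\poly(m,s,T)$.

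\begin{restatable}{theorem}{Many}\label{thm:many}
Assume that functional encryption for circuits exists, and fix $\gamma\in(0,1)$. There are $n,s\le\poly(k)$ such that the following holds for every constant $\varepsilon$, every polynomially bounded $m=m(k)\ge k^2$, and every $c\in[k^{\gamma-1},1]$. For $T=\lceil m^2\log^2m\rceil$, no efficient $(\varepsilon,\frac1{4m})$-DP $T$-stream algorithm is $(c,cm/6)$-accurate for large $k$.
\end{restatable}

By composition, the algorithm of \cite{CNN22} serves $\tilde\Omega(m^2/k^2)$ streams with ratio $1/2-\theta$ and error $m/100$. Since $m$ can be any polynomial in $k$, Theorem~\ref{thm:many} shows that the exponent $2$ is optimal, even for nearly trivial ratios. Each of our streams has only $10k^2$ elements. The theorem therefore also applies to one stream of length $O(k^2T)$ in which candidates are deleted or leave a sliding window.

There are two obstacles to proving such bounds. First, the simple ways of hiding a predicate in a submodular function change its values only slightly, whereas we need a change by a factor of nearly $k$. We obtain it from an efficiently computable version of the matroids of Balcan and Harvey \cite{BH18}.

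\begin{restatable}{theorem}{Matroids}\label{thm:matroid}
Let $k,\lambda\ge2$ and $v\ge1$ be integers, and let $\Delta=\lambda v\lceil(20k^3)^{1/v}\rceil$. There is a ground set $V$ of size $n\le(20k^2)^{v+1}$ and, for every $u\in\{0,1\}^\lambda$, a set $W_u\subseteq V$ split into blocks $W_{u,1},\dots,W_{u,10k}$ of size $k$, with the following property. For every circuit $L:\{0,1\}^\lambda\times[10k]\to\{0,1\}$ there is a matroid on $V$ with rank function $r_L\le k$ such that, for all $u$ and all $S\subseteq W_u$ with $|S|\le k$,
\[
0\ \le\ r_L(S)-\sum_{d=1}^{10k}L(u,d)\,|S\cap W_{u,d}|\ \le\ 2\Delta .
\]
The blocks can be computed from $u$, and a circuit for $r_L$ can be computed from $L$, in time $\poly(n,\lambda,|L|)$.
\end{restatable}

Second, the solver can hedge by dividing its $k$ choices among many blocks, so its output does not directly answer a counting query. We hide one valuable block among $10k$ and vary the fraction of agents who value it. We then show that an efficient algorithm which reacts to this fraction must reveal the presence of some agent.

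The hard utilities are specified by circuits. Our theorems do not determine the best ratio for narrower classes, such as explicitly listed coverage or facility location objectives.

We prove Theorem~\ref{thm:base} in Section~\ref{sec:base} and Theorem~\ref{thm:matroid} in Section~\ref{sec:matroid}. Theorems~\ref{thm:summary} and~\ref{thm:many} follow in Sections~\ref{sec:summary} and~\ref{sec:many}.

\subsection{Related work}

The work \cite{GLMRT10} began the study of private submodular maximization. Later papers treated general low-sensitivity objectives \cite{MBKK17}, streams of elements \cite{CNN22}, pure privacy with optimal error \cite{GKKMS24}, and growing data sets \cite{CHU26}. In all of them the algorithm has the raw data when it examines the candidates.

The work \cite{GHRU11} asked for the private release of an entire submodular function, and achieved small additive error on most sets drawn from a product distribution. For coverage functions, \cite{TUV12} achieved error $m/100$ on all sets of size $k$ with time and population $n^{O(\sqrt k)}$.

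The work \cite{DNRRV09} connected the hardness of private summaries to traitor tracing, and \cite{Ull13,BZ14,KMUZ16} developed this connection. The closest result to Theorem~\ref{thm:summary} is that of \cite{KMUW18}, which rules out summaries for general counting queries using only one-way functions. We take from it the idea of placing ciphertexts in the records and decryption keys in the queries. The closest result to Theorem~\ref{thm:many} is the hardness of answering $m^{2+o(1)}$ counting queries \cite{Ull13}. The queries there have descriptions longer than $m$, while our streams must be much shorter. All these results concern additive error. The hardness results for synthetic data \cite{UV11} and for $k$-means core-sets \cite{GGKKKM26} restrict the format of the output.

The work \cite{BH18} used lossless expanders to build matroids with prescribed high or low ranks on superpolynomially many sets, extending the one-set construction of \cite{GHIM09}. Our matroids are of the same kind. What we add is a polynomial-time algorithm for the rank of an arbitrary set, using the codes of \cite{PV05,GUV09}. The idea of making an oracle construction explicit by list decoding is due to \cite{DV12}.

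Our tracing arguments follow the correlation method for fingerprinting codes \cite{Tar03,BUV14,DSSUV15}. The use of independent encryption keys to force answers to be local is familiar from work on no-signaling proofs \cite{KRR14}.

\section{Preliminaries}

\begin{remark}
In the lower bounds, privacy is required only on data sets whose records are all valid utilities. The solver may see $W$ all at once and use polynomial memory. An $(\varepsilon,\delta)$ guarantee for adding or removing a record implies a $(2\varepsilon,(1+e^\varepsilon)\delta)$ guarantee for replacing one, so the choice of neighbouring relation affects only constants.
\end{remark}

We use privacy through the following inequality.

\begin{lemma}\label{lem:dp}
If $\mathcal{M}$ is $(\varepsilon,\delta)$-DP, $A$ and $A'$ are neighbours, and $Z$ is a function with values in $[0,z]$, then $\Ex Z(\mathcal{M}(A))\le e^\varepsilon\Ex Z(\mathcal{M}(A'))+\delta z$.
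\end{lemma}
\begin{proof}
Apply the definition to the event $\{Z>y\}$ and integrate over $y\in[0,z]$.
\end{proof}

\begin{theorem}[\cite{BLR08}; see {\cite[Section 4.1]{DR14}}]\label{thm:blr}
Let $\mathcal{X}$ be a finite set of records, let $\mathcal{Q}$ be a finite family of functions $\mathcal{X}\to[0,1]$, and let $\varepsilon\le1$. There is an $(\varepsilon,0)$-DP algorithm that maps $A\in\mathcal{X}^m$ to a data set $A'$ of $\poly(m,\log|\mathcal{Q}|)$ records from $\mathcal{X}$ with the following guarantee. With probability at least $2/3$, the averages of every function in $\mathcal{Q}$ over $A$ and over $A'$ differ by $O((\log|\mathcal{X}|\log|\mathcal{Q}|/(\varepsilon m))^{1/3})$. The algorithm works by enumerating all candidates for $A'$.
\end{theorem}

\subsection{Cryptographic primitives}

The security parameter is $\kappa$. Security is always against circuits of size $\poly(\kappa)$, whose advantage must be negligible, that is, $\kappa^{-\omega(1)}$. Subexponential security means that circuits of size $2^{\kappa^\eta}$ have advantage at most $2^{-\kappa^\eta}$, for some constant $\eta>0$.

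One-way functions imply \emph{pseudorandom functions} $F_K$ with $\kappa$-bit keys and inputs \cite{GGM86,HILL99}. For a random key, oracle access to $F_K$ is indistinguishable from oracle access to a random function. This implication preserves subexponential security. The functions can also be made \emph{puncturable} (see \cite{SW14}). For any input $i$ one can derive a key $K\{i\}$ that evaluates $F_K$ everywhere except at $i$, and $F_K(i)$ is indistinguishable from uniform given $K\{i\}$.

\begin{definition}[Functional encryption for circuits]
A setup algorithm generates a public key and can issue a secret key $sk_\phi$ for any circuit $\phi$ of a prescribed size $\poly(\kappa)$. Anyone with the public key can encrypt a plaintext $x$. Deterministic decryption of the ciphertext with $sk_\phi$ returns $\phi(x)$. All algorithms run in a fixed polynomial time, which does not depend on the number of keys issued. For any polynomial number of circuits and any two plaintexts on which each of these circuits agrees, the encryptions of the two plaintexts are indistinguishable given the public key and the keys of those circuits.
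\end{definition}

Such schemes can be built from indistinguishability obfuscation and standard primitives \cite{GGHRSW13,Wat15}, and hence from the assumptions of \cite{JLS21}. We use them only in Section~\ref{sec:many}.

\subsection{Parvaresh--Vardy codes}\label{sec:pv}

Let $k,\lambda,v$ be as in Theorem~\ref{thm:matroid}. Put $h=\lceil(20k^3)^{1/v}\rceil$ and $H=h^v$, so that $\Delta=\lambda vh$ and $20k^3\le H\le2^v\cdot20k^3$. Let $\F$ be a field of characteristic two with $10k^2\le|\F|<20k^2$. Fix a set $\Omega\subseteq\F$ of size $N=10k^2$ and an irreducible polynomial $\pi\in\F[X]$ of degree $\lambda$.

We view $u\in\{0,1\}^\lambda$ as the coefficient vector of a polynomial in $\F[X]$, and set $u_j=u^{h^j}\bmod\pi$. Define
\[
V=\Omega\times\F^v,\qquad W_u=\{(x,u_0(x),\dots,u_{v-1}(x)):x\in\Omega\}.
\]
A fixed partition of $\Omega$ into $10k$ parts of size $k$ splits every $W_u$ into its blocks. The next lemma is due to \cite{PV05,GUV09}. We include the proof for our parameters.

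\begin{lemma}\label{lem:pv}
\begin{enumerate}
\item Given $U\subseteq V$ with $|U|<H$, one can list all $u$ with $|W_u\cap U|>\Delta$ in time $\poly(n,\lambda)$.
\item If $J\subseteq\{0,1\}^\lambda$ has size at most $H$, and $B_u\subseteq W_u$ for each $u\in J$, then $\big|\bigcup_{u\in J}B_u\big|\ge\sum_{u\in J}|B_u|-\Delta|J|$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $0\le i<H$, let $M_i(Y_0,\dots,Y_{v-1})$ be the monomial whose exponents are the base-$h$ digits of $i$. The polynomial $M_i(u_0,\dots,u_{v-1})$ has degree at most $\Delta$ and is congruent to $u^i$ modulo $\pi$.

For the first part, solve a linear system to find a nonzero $P=\sum_{i<H}p_iM_i$, with $p_i\in\F$, that vanishes on the last $v$ coordinates of every point of $U$. If $|W_u\cap U|>\Delta$, then $P(u_0,\dots,u_{v-1})$ has more than $\Delta$ roots and is identically zero. Thus $u$ is a root of $\sum_ip_iZ^i$ in the field $\F[X]/(\pi)$. In characteristic two these roots can be found in deterministic polynomial time \cite{Ber70}, and we test each of them.

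For the second part, note that $\sum_u|B_u|-|\bigcup_uB_u|$ cannot decrease when the sets grow. So we may take $B_u=W_u$. Suppose that the union has fewer than $(N-\Delta)|J|$ points. Then some nonzero $P=\sum_{i<|J|}p_i(X)M_i$, with $\deg p_i<N-\Delta$, vanishes on it. Since $\pi$ has no root in $\F$, we may divide by a power of $\pi$ and assume that some $p_i$ is nonzero modulo $\pi$. For $u\in J$, the polynomial $P(X,u_0,\dots,u_{v-1})$ has degree less than $N$ and vanishes on $\Omega$, so it is zero. Hence the nonzero polynomial $\sum_{i<|J|}(p_i\bmod\pi)Z^i$ has $|J|$ distinct roots in $\F[X]/(\pi)$. This is more than its degree allows.
\end{proof}

\section{Baseline summaries}\label{sec:base}

\Baselines*

\begin{proof}
For the first scheme, the curator publishes $f_A(\{e\})$ for each $e\in V$, with Laplace noise of scale $n/\varepsilon$. With probability at least $2/3$, all noise terms have magnitude $O(n\log n/\varepsilon)$. The solver returns the element of $W$ with the largest noisy value. By submodularity, some element of $W$ has true value at least $\OPT_A(W)/k$.

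For the second scheme, apply Theorem~\ref{thm:blr} with $\mathcal{X}$ the set of valid circuits and $\mathcal{Q}$ the evaluations at sets of size at most $k$. Here $\log|\mathcal{X}|=O(s\log s)$ and $\log|\mathcal{Q}|=O(k\log s)$. The function $(m/|A'|)f_{A'}$ is monotone and submodular, and it is within $O((m^2sk\log^2s/\varepsilon)^{1/3})$ of $f_A$ on all feasible sets. The solver runs the deterministic one-pass $(1/2-\theta)$-approximation of \cite{BMKK14} on this function.
\end{proof}

\section{Matroids with programmable ranks}\label{sec:matroid}

In this section we prove Theorem~\ref{thm:matroid}, using the sets of Section~\ref{sec:pv}.

\Matroids*

Let $B_u$ be the union of the blocks $W_{u,d}$ with $L(u,d)=0$. These are the sets that should have low rank. For $J\subseteq\{0,1\}^\lambda$ write $B(J)=\bigcup_{u\in J}B_u$, and define
\[
\Phi(S,J)=|S\cup B(J)|-\sum_{u\in J}|B_u|+2\Delta|J|,
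\qquad
r_L(S)=\min\Big\{k,\ \min_{|J|\le2k}\Phi(S,J)\Big\}.
\]
We first check that this defines a matroid.

\begin{lemma}\label{lem:rank}
The function $r_L$ is a matroid rank function.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:pv}, $\Phi(S,J)\ge\Delta|J|\ge|J|$ whenever $|J|\le2k$. Also $\Phi(S,\emptyset)=|S|$. So $r_L$ is integer-valued and monotone, and $0\le r_L(S)\le|S|$. It remains to prove submodularity.

Take sets $S,S'$. If $r_L(S)=k$, then $r_L(S\cup S')\le r_L(S)$ and $r_L(S\cap S')\le r_L(S')$, which suffices. The case $r_L(S')=k$ is symmetric. Otherwise $r_L(S)=\Phi(S,J)$ and $r_L(S')=\Phi(S',J')$ with $|J|,|J'|<k$. The sets $S\cup B(J)$ and $S'\cup B(J')$ have union $(S\cup S')\cup B(J\cup J')$, and their intersection contains $(S\cap S')\cup B(J\cap J')$. The other terms of $\Phi$ are additive in $J$. Therefore
\[
\Phi(S,J)+\Phi(S',J')\ge\Phi(S\cup S',J\cup J')+\Phi(S\cap S',J\cap J')\ge r_L(S\cup S')+r_L(S\cap S'),
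\]
where the last step uses $|J\cup J'|\le2k$.
\end{proof}

The minimum defining $r_L$ involves exponentially many strings $u$. Decoding $S$ once need not find all the relevant ones, because $B_u$ can matter through its overlap with other sets $B_{u'}$. We therefore decode repeatedly, and use expansion to show that the process stops.

\begin{lemma}\label{lem:eval}
Given $L$ and $S$, the value $r_L(S)$ can be computed in time $\poly(n,\lambda,|L|)$.
\end{lemma}

\begin{proof}
The greedy algorithm computes ranks in a matroid of rank at most $k$ by testing sets of size at most $k$ for independence. We may therefore assume $|S|\le k$.

Start with $J_0=\emptyset$. While some $u\notin J_0$ satisfies $|B_u\cap(S\cup B(J_0))|>\Delta$, add one such $u$ to $J_0$. After $j\le k+1$ additions, Lemma~\ref{lem:pv} and the rule for adding give
\[
\sum_{u\in J_0}|B_u|-\Delta j\ \le\ |S\cup B(J_0)|\ \le\ |S|+\sum_{u\in J_0}|B_u|-(\Delta+1)j .
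\]
Hence $j\le|S|$, and the process stops after at most $k$ additions. Throughout, $|S\cup B(J_0)|\le k+10k^3<H$. So each step can be carried out by listing the candidates with Lemma~\ref{lem:pv} and computing their sets $B_u$ from $L$.

Now take any $J$ with $|J|\le2k$. Put $J_1=J\setminus J_0$ and $U=S\cup B(J\cap J_0)$. Since the process has stopped, $|B_u\cap U|\le\Delta$ for every $u\in J_1$. Thus
\begin{align*}
\Phi(S,J)-\Phi(S,J\cap J_0)&=\Big(|B(J_1)|-\sum_{u\in J_1}|B_u|\Big)-|B(J_1)\cap U|+2\Delta|J_1|\\
&\ge-\Delta|J_1|-\Delta|J_1|+2\Delta|J_1|=0 .
\end{align*}
It therefore suffices to minimize $\Phi(S,\cdot)$ over the subsets of $J_0$. This is an explicit submodular function, so it can be minimized in polynomial time \cite{GLS81}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:matroid}]
Given Lemmas~\ref{lem:rank} and~\ref{lem:eval}, only the displayed bounds remain. Let $S\subseteq W_u$ with $|S|\le k$, and let $S'=S\setminus B_u$. The sum in the theorem equals $|S'|$. The upper bound follows from $\Phi(S,\{u\})=|S'|+2\Delta$.

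For the lower bound, we show that $\Phi(S,J)\ge|S'|$ whenever $|J|\le 2k$. This is clear for $J=\emptyset$. Otherwise, apply Lemma~\ref{lem:pv} to $J\cup\{u\}$. For each $u'\ne u$ use the set $B_{u'}$. For $u$ use $S'\cup B_u$ if $u\in J$, and $S'$ if $u\notin J$. We get
\[
|S'\cup B(J)|\ge|S'|+\sum_{u'\in J}|B_{u'}|-\Delta(|J|+1).
\]
Since $|J|+1\le2|J|$, this gives $\Phi(S,J)\ge|S'|$.
\end{proof}

From now on, agent $i$ has utility $r_{L_i}/k$ for some circuit $L_i$. This is a valid record whatever $L_i$ computes. We say that agent $i$ \emph{likes} the block $W_{u,d}$ if $L_i(u,d)=1$. Given $\gamma$, we choose
\begin{equation}\label{eq:params}
v=\lceil12/\gamma\rceil,\qquad\lambda=\lceil k^{\gamma/2}\rceil,\qquad\text{so that}\qquad n\le\poly(k),\quad\Delta=O(k^{3\gamma/4})=o(ck).
\end{equation}

\section{Lower bound for private summaries}\label{sec:summary}

In this section we prove Theorem~\ref{thm:summary}. A fingerprinting argument against $m$ agents needs about $m^2$ bits per agent, and our records are much shorter. We give each agent $t$ tables of $b$ random signs, and use the $b^t$ products of one sign from each table. These products are highly dependent, and a curator who could read the tables could exploit this. We therefore encrypt each cell under its own key, and let a stream carry the keys of only $t$ cells. The behaviour of an efficient scheme on that stream then depends on only one product per agent.

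The key lemma says that a private mechanism with this locality property cannot react to the bias of the signs. For an array $X=(x_{i,j,a})\in\{\pm1\}^{m\times t\times b}$ and $q\in[b]^t$, let
\[
Y_{i,q}=\prod_{j=1}^tx_{i,j,q_j},\qquad Y_q=(Y_{1,q},\dots,Y_{m,q}).
\]
Row $i$ of $X$ consists of all entries with first index $i$.

\begin{lemma}\label{lem:trace}
Let $\mathcal{M}$ map $X$ to bits $(o_q)_{q\in[b]^t}$, and let it be $(\varepsilon,\delta)$-DP with respect to replacing a row. Suppose that for every $q$ there is a function $\varphi_q$ such that $|\Ex[o_q\mid X]-\varphi_q(Y_q)|\le\beta$ for all $X$. Let $G(\mu)=b^{-t}\sum_q\Ex o_q$, where the entries of $X$ are independent with mean $\mu$. Then for every $\mu_0\in[0,1)$,
\[
|G(0)-G(\mu_0)|\le2\beta+m\Big(\beta+\delta+e^\varepsilon\big(b(1-\mu_0^2)\big)^{-t/2}\Big).
\]
\end{lemma}

We prove the lemma at the end of the section, after deriving the main result from it.

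\Summary*

\begin{proof}
Suppose that such a scheme exists, and use the parameters \eqref{eq:params}. Let $\kappa=t=\lfloor\sqrt{\lambda/2}\rfloor$, let $b$ be the power of two in $[8kt,16kt)$, and let $\mu_0=(1-2/k)^{1/t}$. Then
\begin{equation}\label{eq:b}
b(1-\mu_0^2)\ge b(1-\mu_0)\ge b(1-\mu_0^t)/t\ge16 .
\end{equation}
For large $k$ we have $t(\kappa+\log_2b)\le\lambda$, and a pair $(i,d)\in[m]\times[10k]$ fits in $\kappa$ bits. Let $F$ be a pseudorandom function with values in $\{\pm1\}$.

\emph{The mechanism.} On input $X$, the mechanism $\mathcal{M}$ proceeds as follows.
\begin{enumerate}
\item Choose $d^*\in[10k]$ uniformly and set $X^{d^*}=X$. For each $d\ne d^*$, draw an array $X^d$ with independent entries of mean $\mu_0$.
\item Draw a key $K_{j,a}$ for every cell $(j,a)\in[t]\times[b]$. For each $i$ and $d$, draw signs $w^d_{i,1},\dots,w^d_{i,t}$ uniformly subject to their product being $1$. Set
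\[
z^d_{i,j,a}=x^d_{i,j,a}\cdot w^d_{i,j}\cdot F_{K_{j,a}}(i,d).
\]
\item Build a circuit $L_i$ that stores only $i$ and the signs $z^d_{i,j,a}$. On input $(u,d)$, it reads a prefix of $u$ as $(a_1,K_1,\dots,a_t,K_t)$, and outputs $1$ if and only if $\prod_jz^d_{i,j,a_j}F_{K_j}(i,d)=-1$. Run the curator once on the records $r_{L_1}/k,\dots,r_{L_m}/k$.
\item For each $q\in[b]^t$, let $u(q)$ be $(q_1,K_{1,q_1},\dots,q_t,K_{t,q_t})$ padded with zeros. Run the solver on the summary and $W_{u(q)}$. Set $o_q=1$ if its output meets the block $W_{u(q),d^*}$, and $o_q=0$ otherwise.
\end{enumerate}
By Theorem~\ref{thm:matroid}, the size of each record is bounded by a polynomial $s(k)$ that does not depend on $m$. On input $u(q)$ the masks and the pseudorandom signs cancel. So agent $i$ likes $W_{u(q),d}$ if and only if $\prod_jx^d_{i,j,q_j}=-1$.

\emph{Privacy.} Fix the random choices in steps 1 and 2. Row $i$ of $X$ then affects only record $i$, and step 4 is post-processing. Averaging over these choices shows that $\mathcal{M}$ is $(\varepsilon,\frac1{4m})$-DP.

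\emph{Locality.} Fix $X$ and $q$. The single bit $o_q$ is computed by a polynomial-size circuit once the arrays $X^d$ are hard-wired. This computation uses a key $K_{j,a}$ with $a\ne q_j$ only through oracle calls to $F_{K_{j,a}}$ in step 2. Replace these functions by independent random functions, one at a time. This changes $\Ex[o_q\mid X]$ by at most a negligible amount $\beta$, uniformly in $X$ and $q$.

After the replacement, the signs $z^d_{i,j,a}$ with $a\ne q_j$ are uniform and independent of everything else. The array $X$ now enters only through the vectors $(x_{i,j,q_j}w^{d^*}_{i,j})_{j\le t}$. These vectors are independent over $i$, and each is uniform among the sign vectors with product $Y_{i,q}$. The modified expectation is therefore a function $\varphi_q(Y_q)$. Lemma~\ref{lem:trace} and \eqref{eq:b} give
\begin{equation}\label{eq:upper}
|G(0)-G(\mu_0)|\le(m+2)\beta+\tfrac14+me^\varepsilon4^{-t}=\tfrac14+o(1).
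\end{equation}

\emph{Utility.} When $\mu=\mu_0$, all arrays $X^d$ have the same distribution. The records and streams are then independent of $d^*$. A feasible set meets at most $k$ of the $10k$ blocks, so $G(\mu_0)\le1/10$.

Now let $\mu=0$ and fix $q$. The agents independently like block $d^*$ of $W_{u(q)}$ with probability $1/2$, and any other given block with probability $(1-\mu_0^t)/2=1/k$. Since $m\ge k^2$, Chernoff bounds show that with probability $1-o(1)$, block $d^*$ is liked by at least $m/3$ agents and every other block by at most $2m/k$. In that event, Theorem~\ref{thm:matroid} gives $\OPT_A(W_{u(q)})\ge m/3$. It also shows that a feasible set $S$ that misses block $d^*$ has
\[
f_A(S)\le\frac1k\Big(k\cdot\frac{2m}{k}+2\Delta m\Big)=o(cm).
\]
An accurate answer has value at least $cm/3-cm/6=cm/6$, so it must meet block $d^*$. Hence $G(0)\ge2/3-o(1)$, which contradicts \eqref{eq:upper}.

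\emph{Subexponential security.} Take $v=\lceil\log_2(20k^3)\rceil$, so that $h=2$, and take $\lambda=\lceil(\log k)^{C-2}\rceil$. Then $\Delta=O((\log k)^{C-1})=o(ck)$. The quantities $n$, $s$, $m$ and the size of the distinguisher are all $2^{O(\log^2k)}$. For a large enough constant $C$ we have $\kappa^\eta\ge\log^3k$. Then $m\beta$ and $m4^{-t}$ tend to zero, and the argument is unchanged.
\end{proof}

The same instance rules out private sketches of the objective.

\begin{corollary}\label{cor:sketch}
Under the assumptions and parameters of Theorem~\ref{thm:summary}, no efficient $(\varepsilon,\frac1{4m})$-DP curator can publish an efficiently evaluable function $\hat f$ such that, for each $S$ of size $k$, with probability at least $2/3$,
\[
cf_A(S)-cm/12\le\hat f(S)\le f_A(S)+cm/12 .
\]
\end{corollary}

\begin{proof}
In step 4, set $o_q=1$ if and only if $\hat f(W_{u(q),d^*})>cm/6$. The proof of \eqref{eq:upper} still applies. With probability $1-o(1)$, this block has value at least $m/3$ when $\mu=0$, and value $o(cm)$ when $\mu=\mu_0$. Hence $G(0)-G(\mu_0)\ge1/3-o(1)$, a contradiction.
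\end{proof}

It remains to prove the tracing lemma. The products $Y_{i,q}$ for different $q$ are correlated, so we trace with products of centered signs, which are exactly orthogonal.

\begin{proof}[Proof of Lemma~\ref{lem:trace}]
Identify $\varphi_q$ with its multilinear extension, and put $g(\rho)=b^{-t}\sum_q\varphi_q(\rho,\dots,\rho)$. The coordinates of $Y_q$ are independent with mean $\mu^t$, so $|G(\mu)-g(\mu^t)|\le\beta$. We will bound the derivative of $g$.

Fix $\mu\in[0,\mu_0]$ and define
\[
\psi_{i,q}=\prod_{j=1}^t\frac{x_{i,j,q_j}-\mu}{1-\mu^2}.
\]
A sign $x$ of mean $\mu$ satisfies $\Ex[(x-\mu)x]=\Ex|x-\mu|=\Ex(x-\mu)^2=1-\mu^2$. Therefore
\[
\Ex\psi_{i,q}=0,\qquad\Ex[\psi_{i,q}Y_{i,q}]=1,\qquad\Ex|\psi_{i,q}|=1,\qquad\Ex\psi_{i,q}^2=(1-\mu^2)^{-t}.
\]
If $q\ne q'$, then some centered sign appears exactly once in $\psi_{i,q}\psi_{i,q'}$, so $\Ex[\psi_{i,q}\psi_{i,q'}]=0$.

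By multilinearity, $\varphi_q(Y_q)=\alpha+Y_{i,q}\,\partial_i\varphi_q(Y_q)$, where neither $\alpha$ nor $\partial_i\varphi_q(Y_q)$ depends on row $i$. Thus $\Ex[\varphi_q(Y_q)\psi_{i,q}]=\partial_i\varphi_q(\mu^t,\dots,\mu^t)$. Let $Z_i=b^{-t}\sum_qo_q\psi_{i,q}$. The locality assumption and $\Ex|\psi_{i,q}|=1$ give
\[
\Big|g'(\mu^t)-\sum_{i=1}^m\Ex Z_i\Big|\le m\beta .
\]

Let $(o'_q)$ be the output of $\mathcal{M}$ when row $i$ is replaced by the all-ones row. Let $Z_i'=b^{-t}\sum_qo'_q\psi_{i,q}$, with $\psi_{i,q}$ still computed from the original row. The bits $o'_q$ are independent of that row, so orthogonality gives $\Ex(Z_i')^2\le(b(1-\mu^2))^{-t}$.

For fixed $X$, the quantity $|Z_i|$ is a function of the output and is at most $b^{-t}\sum_q|\psi_{i,q}|$. This upper bound has expectation $1$. Applying Lemma~\ref{lem:dp} for each $X$ and averaging, we get
\[
\Ex|Z_i|\le e^\varepsilon\Ex|Z'_i|+\delta\le e^\varepsilon\big(b(1-\mu_0^2)\big)^{-t/2}+\delta .
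\]
Hence $|g'(\rho)|\le m\big(\beta+\delta+e^\varepsilon(b(1-\mu_0^2))^{-t/2}\big)$ for all $\rho\in[0,\mu_0^t]$. Integrating over this interval, and adding $\beta$ for each endpoint, proves the lemma.
\end{proof}

\section{Lower bound for many streams}\label{sec:many}

In this section we prove Theorem~\ref{thm:many}. An algorithm that saw many of the streams of Section~\ref{sec:summary} would collect all the keys. We therefore exchange the roles: each agent now holds a key, and each stream encodes a ciphertext. The ciphertext is much shorter than $m$ bits, so it cannot list the agents who like the hidden block. It specifies them by a pseudorandom function and a threshold instead.

\Many*

Suppose that such an algorithm exists, and use the parameters \eqref{eq:params}. Let $R$ be the power of two in $[m^3,2m^3)$, and let $F$ be a puncturable pseudorandom function with values in $[R]$. Plaintexts have one of two forms, padded to the same length:
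\[
\langle d,\tau,K\rangle\qquad\text{or}\qquad\langle d,\tau,K\{j\},j,y\rangle,
\]
where $d\in[10k]$, $\tau\in\{0,\dots,R\}$, $j\in[m]$ and $y\in\{0,1\}$. The circuit $\phi_i$ first computes a bit. This bit is $y$ if the plaintext has the second form with $j=i$, and it is $1[F_K(i)\le\tau]$ otherwise. The circuit outputs $d$ if the bit is $1$, and $\bot$ if it is $0$.

Take $\kappa=\lfloor k^{\xi}\rfloor$ for a constant $\xi>0$. For large $k$, the numbers $d,\tau,j$ each fit in $\kappa$ bits, so the circuits and ciphertexts have size bounded by a fixed polynomial in $\kappa$. Choose $\xi$ so small that a ciphertext can be padded to $\lambda$ bits.

Agent $i$ has record $r_{L_i}/k$, where $L_i(u,d)=1$ if and only if decrypting $u$ with $sk_{\phi_i}$ gives $d$. The record size is again bounded by a polynomial in $k$ that does not depend on $m$. For each $t\in[T]$, independently draw a uniform $d_t\in[10k]$, a uniform $\tau_t\in\{1,\dots,R-1\}$ and a key $K_t$. Stream $t$ is $W_{u_t}$, where $u_t$ is an encryption of $\langle d_t,\tau_t,K_t\rangle$. Run the algorithm, and let $o_t$ indicate that $S_t$ meets $W_{u_t,d_t}$. With $p_t=\tau_t/R$, define
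\[
\psi_{i,t}=\begin{cases}1/p_t&\text{if }F_{K_t}(i)\le\tau_t,\\-1/(1-p_t)&\text{otherwise.}\end{cases}
\]
We write $\approx$ for equality up to a negligible term. Every random variable below is efficiently computable and polynomially bounded, so its expectation changes negligibly between indistinguishable experiments. When we use the security of encryption, we first fix all the plaintexts.

\begin{lemma}\label{lem:complete}
For every $t$, $\ \sum_{i=1}^m\Ex[o_t\psi_{i,t}]\ge17/30-o(1)$.
\end{lemma}

\begin{proof}
We drop the index $t$ and vary only the plaintext of this stream. Let $o^\tau$ be the outcome with plaintext $\langle d,\tau,K\rangle$, and let $o^{\tau,i,y}$ be the outcome with plaintext $\langle d,\tau,K\{i\},i,y\rangle$. Put
\[
G(\tau)=\Ex o^\tau,\qquad I_i(\tau)=\Ex[o^{\tau,i,1}-o^{\tau,i,0}].
\]

At $\tau=0$, every $\phi_i$ outputs $\bot$. So $d$ can be replaced by a constant in the plaintext, and $G(0)\le1/10+o(1)$. At $\tau=R$, all agents like block $d$ and no other block. Then the optimum is $m$, and a feasible set that misses block $d$ has value at most $2\Delta m/k=o(cm)$. Accuracy gives $G(R)\ge2/3$.

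We next compare the thresholds $\tau$ and $\tau+1$. Let $D=\{i\in[m]:F_K(i)=\tau+1\}$. There are three cases.
\begin{enumerate}
\item If $D=\emptyset$, every $\phi_j$ agrees on the two plaintexts. This case contributes a negligible amount to $G(\tau+1)-G(\tau)$.
\item The case $|D|\ge2$ has probability at most $m^2/R^2$, up to a negligible term.
\item Suppose $D=\{i\}$. Every $\phi_j$ agrees on $\langle d,\tau+1,K\rangle$ and $\langle d,\tau,K\{i\},i,1\rangle$. Every $\phi_j$ also agrees on $\langle d,\tau,K\rangle$ and $\langle d,\tau,K\{i\},i,0\rangle$. So this case contributes $\Ex[1[D=\{i\}](o^{\tau,i,1}-o^{\tau,i,0})]$, up to a negligible term. Replacing the indicator by $1[i\in D]$ changes this by $O(m/R^2)$. Since $F_K(i)$ is pseudorandom given $K\{i\}$, the resulting expectation is $\approx I_i(\tau)/R$.
\end{enumerate}
Altogether,
\[
G(\tau+1)-G(\tau)=\frac1R\sum_{i=1}^mI_i(\tau)\pm O(m^2/R^2).
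\]
Taking $\tau=0$ gives $G(1)\le1/10+o(1)$. Summing over the other thresholds and using $R\ge m^3$ gives
\begin{equation}\label{eq:influence}
\frac1R\sum_{\tau=1}^{R-1}\sum_{i=1}^mI_i(\tau)\ge\frac23-\frac1{10}-o(1).
\end{equation}

Finally, fix $i$ and $1\le\tau<R$, and let $p=\tau/R$ and $Y=1[F_K(i)\le\tau]$. Every $\phi_j$ agrees on $\langle d,\tau,K\rangle$ and $\langle d,\tau,K\{i\},i,Y\rangle$. Switching to the second plaintext, and then replacing $F_K(i)$ by a uniform value, we get
\[
\Ex[o^\tau\psi_i]\approx\Ex[o^{\tau,i,Y}\psi_i]\approx p\cdot\frac{\Ex o^{\tau,i,1}}{p}-(1-p)\cdot\frac{\Ex o^{\tau,i,0}}{1-p}=I_i(\tau).
\]
Averaging over $\tau$ and applying \eqref{eq:influence} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
Let $Z_i=T^{-1}\sum_to_t\psi_{i,t}$. The bound of Lemma~\ref{lem:complete} is uniform in $t$, so $\sum_i\Ex Z_i\ge17/30-o(1)$.

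Let $Z_i'$ be the same statistic when record $i$ is replaced by the zero function and the streams are unchanged. This experiment does not use $sk_{\phi_i}$. We may therefore switch the plaintexts, one at a time, to $\langle d_t,\tau_t,K_t\{i\},i,0\rangle$. We may then replace the values $F_{K_t}(i)$ by independent uniform values. These steps change $\Ex|Z'_i|$ negligibly.

In the final experiment, condition on the thresholds and on the bits $o_t$. The variables $\psi_{i,t}$ are then independent, with mean zero and variance $1/(p_t(1-p_t))$. The average of this variance over $\tau_t$ is $O(\log R)$. Hence
\[
\Ex|Z_i'|=O\Big(\sqrt{(\log m)/T}\Big)=o(1/m).
\]

Now fix all keys, plaintexts and streams in the original experiment. Then $|Z_i|$ is a function of the output and is at most $T^{-1}\sum_t|\psi_{i,t}|$. This upper bound has expectation $\approx2$. Lemma~\ref{lem:dp} with $\delta=1/(4m)$ gives
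\[
\Ex|Z_i|\le e^\varepsilon\Ex|Z'_i|+\frac{2+o(1)}{4m}=\frac{1/2+o(1)}{m}.
\]
Summing over $i$ yields $\sum_i\Ex Z_i\le1/2+o(1)$. Since $1/2<17/30$, this is a contradiction.
\end{proof}

\end{document}
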